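# What Horn Clause Resolution Can Refute in Dependent Type Inference and Term Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Type inference for simple types is a logic program that terminates on ill-typed input. It has been proposed to treat dependent types in the same way, with metavariables as logic variables. We determine which unsolvable goals such a program can reject, allowing every choice of clauses and every representation of data. Over any constraint domain with recursively enumerable relations, a conjunctive goal finitely fails in some correct Horn program if and only if it is unsolvable in some finite homomorphic image of the domain.

For the type theory LF this has a positive and a negative consequence. We prove that higher-order pattern unification has the finite model property, so one program rejects all non-unifiable pattern problems. On the other hand, no correct program rejects the goal of a certain problem with one repeated metavariable, although the rigid occurs check rejects that problem at once. Finally, we show that loop detection removes the obstruction. For every recursively enumerable set of connected unsolvable goals, some correct program rejects all of them under a fixed selection rule and the standard variant check.

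## 1 Introduction

The typing rules of the simply typed lambda calculus are Horn clauses. If unknown types are written as logic variables, resolution on these clauses finds the type of a typable term and fails finitely on any other term. For richer type systems it is customary to add a dedicated constraint solver, as in the reading of HM(X) as CLP(X) by Sulzmann and Stuckey (2008). Implementations of dependent types rely on pattern unification (Miller 1991) and its extensions (Reed 2009).

Farka, Komendantskaya and Hammond (2018) proposed to do without such a solver. They consider *refinement problems*, which are LF terms with metavariables for missing types and terms. A problem is translated into a first-order goal, its metavariables become logic variables, and proof-relevant resolution searches for their values.

For resolution to replace a solver, it must also report errors. No algorithm reports all of them, because typability in LF is undecidable (Dowek 1993). But can resolution report the errors that existing solvers do? If one program diverges, can better clauses or a better representation of terms repair it?

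The Turing completeness of Horn clauses does not settle these questions. A pure program cannot inspect a logic variable, nor see which other atoms share it. One could give metavariables ground names and program a solver on that representation, but then resolution would no longer be solving the constraints. We keep metavariables as logic variables and leave the clauses and the representation free.

### Overview of the Results on Two Examples

Let $\Sigma_0$ be the following signature, where $F$ and $K$ range over $\mathsf{nat}\to\mathsf{nat}$:

$$
\begin{aligned}
&\mathsf{nat}:\mathsf{type} && \mathsf{s}:\mathsf{nat}\to\mathsf{nat}\\
&\mathsf{is}:(\mathsf{nat}\to\mathsf{nat})\to\mathsf{type} && \mathsf{it}:\Pi F.\ \mathsf{is}\ F\\
&\mathsf{lt}:\Pi F.\,\Pi K.\ \mathsf{is}\,(\lambda x.\,\mathsf{s}\,(F\,(K\,x)))\to\mathsf{nat}
\end{aligned}
$$

Our first problem is the self-application $\lambda x{:}?_A.\,x\,x$. Farka et al. use de Bruijn indices, with predicates for shifting and substitution. Their calculus generates the goal

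$$
\begin{aligned}
&type(A,L,\cdot)\ \wedge\ eq_K(L,\mathsf{type},\cdot)\ \wedge\ A{\uparrow}\equiv A_1\ \wedge\ A{\uparrow}\equiv A_2\\
&\quad\wedge\ eq_T(A_1,\Pi A_2.B,\mathsf{type},(\cdot,A))\ \wedge\ B[0]\equiv B'.
\end{aligned}\tag{I}
$$

We will show that no correct program working directly on de Bruijn terms fails finitely on (I).

Yet (I) is unsolvable for a finite reason. Put $\ell(\Pi A.B)=1+\ell(A)$, let $\ell$ be $0$ on other expressions, and colour each expression by the parity of $\ell$. Shifting and type equality preserve colours, whereas $\Pi A_2.B$ and $A_2$ have different colours. So (I) cannot be solved even at the level of colours. Our main theorem turns this colouring into a new representation, and a program on which (I) does fail.

Our second problem is

$$\mathsf{lt}\ ?_F\ ?_K\ (\mathsf{it}\ ?_F).\tag{II}$$

It requires $F\,x=\mathsf{s}\,(F\,(K\,x))$, which the strong rigid occurs check (Reed 2009) rejects immediately. Here colours do not help. Any finite colouring gives the same colour to $\lambda x.\,\mathsf{s}^i x$ and $\lambda x.\,\mathsf{s}^j x$ for some $i<j$. If we use these two terms for the two occurrences of $?_F$, a suitable $K$ makes (II) well typed. The other direction of the main theorem then shows that the goal of (II) fails finitely in no correct program, under any representation.

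### Contributions

1. We characterise the sets of goals that can finitely fail in a correct Horn program, over any domain with recursively enumerable relations (Theorem 1). In particular, we characterise the domains whose constraint solver can be replaced by pure Horn clauses.
2. We prove that a simply typed pattern problem is unifiable exactly when it is solvable in all finite models (Theorem 2). Hence one correct program for LF rejects all non-unifiable pattern problems.
3. We prove that no correct program rejects the goal of (II), for any translation that commutes with identifying metavariables. A variant of the example also defeats programs with disequality and negation (Theorem 3).
4. We prove that resolution with a variant check can reject any recursively enumerable set of connected unsolvable goals (Theorem 4).

The programs that we construct establish what is possible. We make no claim that they are efficient.

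Section 2 fixes the setting, and Section 3 proves the characterisation. Section 4 applies it to LF, and Section 5 treats loop detection. Sections 6 and 7 discuss related work and conclude.

## 2 Constraint Domains and Horn Programs

**Definition 1 (Domains and Goals).** A *domain* $\mathcal D$ is a nonempty countable set $D$ with finitely many relations of positive arity. It is *effective* if $D$ is coded as a decidable set of numbers and the relations are recursively enumerable (r.e.).

A *goal* is a nonempty conjunction of atoms $R(X_1,\dots,X_r)$ whose arguments are variables. A *solution* of a goal in a structure is an assignment that makes all its atoms true. When no structure is named, we mean $\mathcal D$. A goal is *connected* if it cannot be split into two nonempty parts with no common variable.

Operations are represented by their graphs. A conjunction with compound arguments is *flattened* into a goal by introducing a fresh variable and a graph atom for each occurrence of a non-variable subterm. For a relation $R$ of an effective domain, $R^{(n)}$ is the finite set of tuples enumerated in the first $n$ steps.

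A *program* is a finite set of definite clauses. It may use any function symbols and any auxiliary predicates. We use the standard theory of SLD-resolution, with the occurs check (Lloyd 1987). Proof-relevant resolution records a proof term along each derivation, which does not affect success or failure.

A goal *finitely fails* if it has a finite SLD-tree without a success. It then has such a tree under every fair selection rule (Lassez and Maher 1984). One fair rule is the *queue rule*, which selects the leftmost atom and appends the body of the clause on the right. A *round* of this rule resolves each atom present at its start once.

**Definition 2 (Safety and Implementation).** A program $P$ is *safe* for $\mathcal D$ if no solvable goal finitely fails in $P$.

It *implements* $\mathcal D$ if there is a computable partial map $d$ from ground terms to $D$ with the following property. For every goal $G$, all computed answers $\theta$ are ground, and the assignments $d\circ\theta$ are exactly the solutions of $G$.

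Every implementation is safe. Safety does not mention a representation at all, and it is the least that one can ask of a correct program. Our general impossibility results assume only safety, and our constructions produce implementations.

**Definition 3 (Finite Image).** A *finite image* of $\mathcal D$ is a finite structure $\mathcal B$ for the same relation symbols such that there is a homomorphism $\mathcal D\to\mathcal B$. The homomorphism need not be surjective or computable.

Each finite colouring of $D$ gives a finite image. Its elements are the colours, and its relations consist of the colourings of true tuples.

**Definition 4 (The Domain of Nameless LF).** For an LF signature $\Sigma$, the domain $\mathcal L_\Sigma$ consists of the metavariable-free terms, types, kinds and contexts of LF in de Bruijn notation, whether well formed or not. Its relations are the graphs of the constructors, together with the following predicates of Farka et al. in their intended meaning:

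- the typing judgements $term(M,A,\Gamma)$ and $type(A,L,\Gamma)$;
- the equalities $eq_T$ and $eq_K$ of types and kinds;
- the graphs $A{\uparrow}\equiv A'$ and $A[M]\equiv A'$ of shifting and substitution;
- the equality $eq_t(M,N,A,\Gamma)$ of terms.

We take the last to mean that, after erasing all dependencies, $M$ and $N$ have the simple type $A^-$ in $\Gamma^-$ and are $\beta\eta$-equal. On well-typed terms this is the equality of LF (Harper and Pfenning 2005).

The domain $\mathcal L_\Sigma$ is effective. Call a program *direct* if it represents each expression by itself and proves all true ground atoms of the listed predicates. Adding a unit clause for the graph of each constructor makes a direct program safe. Resolving the graph atoms then undoes flattening, so direct programs are a special case of our setting.

We need one standard fact, essentially due to Apt and van Emden (1982). Let $T_P$ be the immediate consequence operator of $P$ on a nonempty Herbrand universe. Let $\mathcal H_k$ be the Herbrand structure $T_P{\downarrow}k$, obtained by applying $T_P$ $k$ times to the set of all ground atoms. These structures decrease with $k$, and each contains all provable atoms.

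**Lemma 1 (Approximation).**

(a) Each relation of $\mathcal H_k$ is the set of ground instances of finitely many tuples of terms. These *describing tuples* are computable from $P$ and $k$.

(b) A conjunction of atoms finitely fails in $P$ if and only if it is unsolvable in some $\mathcal H_k$.

*Proof.* (a) For $k=0$ take a tuple of distinct variables. For $k+1$, unify the body of each clause in all possible ways with fresh copies of the tuples for $k$, and collect the instantiated heads.

(b) Suppose $G$ is solvable in $\mathcal H_{k+1}$. Whichever atom is selected, some resolvent of $G$ is solvable in $\mathcal H_k$. So if $G$ is solvable in all $\mathcal H_k$, each of its SLD-trees has a success or arbitrarily long branches.

Conversely, consider a derivation under the queue rule that succeeds or completes $k$ rounds. A ground instance of it gives a solution of $G$ in $\mathcal H_k$. If there is no such solution, the tree is therefore finitely failed. ∎

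## 3 Finite Failure and Finite Images

The structures $\mathcal H_k$ are in general infinite, and their relations can compare arbitrarily large subterms. The first step is to show that these comparisons can be made in a finite algebra.

**Lemma 2 (Unification in Finite Algebras).** A finite set of first-order equations is unifiable if and only if it has a solution in every nonempty finite algebra.

*Proof.* A unifier gives a solution in every algebra. For the converse, run the algorithm of Martelli and Montanari (1982) on a system that is solvable in all finite algebras. We show that each step preserves this property and that no failure rule applies. Deletion, orientation and variable elimination preserve the solutions in every algebra.

*Decomposition.* Let the system contain $f(\bar s)=f(\bar t)$, where $f$ has arity $r$. Given a finite algebra with carrier $A$, we define one with carrier $A\times A^r$. Let $\pi$ be the first projection, fix $l_0\in A^r$, and put

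$$g(\bar u)=(g(\pi\bar u),\,l),\qquad l=\pi\bar u\ \text{ if } g=f,\qquad l=l_0\ \text{ otherwise}.$$

Take a solution in the new algebra. Since $\pi$ is a homomorphism, its projection is a solution in $A$. Comparing second components in $f(\bar s)=f(\bar t)$ shows that the projection also satisfies $\bar s=\bar t$.

*Clash.* If $f\ne g$, the equation $f(\bar s)=g(\bar t)$ has no solution in $\{0,1\}$ when $f$ is constantly $0$ and $g$ is constantly $1$.

*Occurs check.* Consider $X=t$, where $X$ occurs in $t$ at depth $p\ge1$. Let the path to that occurrence enter argument $i_j$ of the symbol $f_j$, for $j=1,\dots,p$. On the carrier $\{0,1\}^p$, define bit $j$ of $f(\bar u)$ to be

- bit $j+1$ of $u_{i_j}$, if $f=f_j$ and $j<p$;
- the complement of bit $1$ of $u_{i_p}$, if $f=f_p$ and $j=p$;
- $0$ otherwise.

Under every assignment, bit $1$ of $t$ is the complement of bit $1$ of $X$. So the equation has no solution. ∎

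**Theorem 1 (Characterisation of Finite Failure).** Let $\mathcal D$ be an effective domain and $\mathcal U$ a set of goals. The following are equivalent.

1. There is a safe program in which every goal of $\mathcal U$ finitely fails.
2. There is a computable sequence $\mathcal B_0,\mathcal B_1,\dots$ of finite images of $\mathcal D$ such that every goal of $\mathcal U$ is unsolvable in some $\mathcal B_n$.
3. There is an implementation of $\mathcal D$ in which every goal of $\mathcal U$ finitely fails.

*Proof.* Clearly (3) implies (1).

*(1) implies (2).* Let $G$ finitely fail in a safe program $P$. By Lemma 1, $G$ is unsolvable in some $\mathcal H_k$. For each atom $R(\bar X)$ of $G$, choose a fresh copy $\bar t$ of a tuple describing $R$ in $\mathcal H_k$, and write down the equations $\bar X=\bar t$. There are finitely many systems of this form, and none is unifiable. By Lemma 2, each is unsolvable in some finite algebra. All of them are then unsolvable in the product $A$ of these algebras.

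Let $\mathcal B$ have the carrier of $A$, and interpret $R$ as the set of all values in $A$ of its describing tuples. Then $G$ is unsolvable in $\mathcal B$. Moreover, evaluation of ground terms is a homomorphism $\mathcal H_k\to\mathcal B$.

We claim that $\mathcal B$ is a finite image of $\mathcal D$. Take finitely many true facts of $\mathcal D$ and regard the elements in them as variables. This gives a solvable goal. By safety and Lemma 1, it is solvable in $\mathcal H_k$, and hence in $\mathcal B$. Since $\mathcal B$ is finite, compactness gives a homomorphism $\mathcal D\to\mathcal B$.

The goals that finitely fail in $P$ form an r.e. set, and for each of them $k$ and $A$ can be found by search. This yields the required sequence, padded when necessary with the one-element structure whose relations are all full.

*(2) implies (3).* Code the elements of $D$ and of each $\mathcal B_n$ by numerals. For each relation $R$, take standard definitions of two predicates $fact_R$ and $image_R$. Called with a numeral $n$ as first argument, they compute a list of $R^{(n)}$ and of $R^{\mathcal B_n}$ respectively, and unify their remaining arguments with a member of the list. Such calls have finite trees under leftmost selection. Add the clauses

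$$
\begin{aligned}
R(\bar X)&\leftarrow R'(0,\bar X)\\
R'(N,\mathit{stop}(A_1),\dots,\mathit{stop}(A_r))&\leftarrow fact_R(N,\bar A)\\
R'(N,[B_1|X_1],\dots,[B_r|X_r])&\leftarrow image_R(N,\bar B)\wedge R'(s(N),\bar X).
\end{aligned}
$$

Every computed answer binds each variable to a ground term $[b_0,\dots,b_{n-1}\mid \mathit{stop}(a)]$, which we decode as $a$. The calls to $fact_R$ ensure that the decoded answer is a solution.

Conversely, let $v$ be a solution of a goal. Choose $n$ so that each tuple used by $v$ lies in the corresponding $R^{(n)}$, and choose homomorphisms $h_i:\mathcal D\to\mathcal B_i$. Then

$$X\mapsto[h_0(vX),\dots,h_{n-1}(vX)\mid \mathit{stop}(vX)]$$

is an answer that decodes to $v$. So the program implements $\mathcal D$.

Now let $G$ be unsolvable in $\mathcal B_n$. Some connected component $C$ of $G$ is unsolvable in $\mathcal B_n$, and therefore in $\mathcal D$. Select only descendants of $C$, and proceed by levels $N=0,1,\dots$. At each level, resolve each $R'$-atom once and finish the resulting calls to $fact_R$ or $image_R$. This takes a finite tree per level.

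On a branch that survives a level, atoms sharing a variable have either both stopped or both continued. By connectedness, all atoms have made the same choice. They cannot all have stopped, as that would solve $C$ in $\mathcal D$. So they have all continued, leaving a renamed copy of $C$ at the next level. At level $n$ this would solve $C$ in $\mathcal B_n$. Hence no branch survives level $n$, and $G$ finitely fails. ∎

Taking $\mathcal U$ to be a single goal, or the set of all unsolvable goals, gives the following.

**Corollary 1 (Local-Global Principle).** Let $\mathcal D$ be effective.

(a) A goal finitely fails in some safe program, or equivalently in some implementation, if and only if it is unsolvable in some finite image of $\mathcal D$.

(b) $\mathcal D$ has an implementation in which all unsolvable goals finitely fail if and only if there is a computable sequence of finite images such that every goal solvable in all of them is solvable in $\mathcal D$.

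**Example 1 (Two Domains of Indices).** By the Smith normal form, a system of linear equations is solvable in $\mathbb Z$ if it is solvable modulo every $m$. So pure resolution decides all goals over $(\mathbb Z,+,1)$. These are the constraints behind dimension types (Kennedy 1994).

In contrast, every finite image of $(\mathbb N,<)$ has an element $b$ with $b<b$. So no safe program rejects $X<Y\wedge Y<X$, however numbers are represented. Such a cycle is the basic inconsistency among universe levels.

## 4 Refinement in Nameless LF

### 4.1 The Direct Representation

The parity colouring in the Introduction shows that (I) is unsolvable in a finite image. By Corollary 1, it finitely fails in some implementation of $\mathcal L_{\Sigma_0}$. The change of representation is necessary.

**Proposition 1 (Self-Application).** The goal (I) does not finitely fail in any direct program for $\mathcal L_{\Sigma_0}$.

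*Proof.* By Lemma 1, it suffices to solve (I) in each $\mathcal H_k$. Put $C_0[T]=T$ and $C_{n+1}[T]=\Pi\,C_n[T].\,\mathsf{nat}$. Choose $n$ larger than the depth of all pairs that describe shifting in $\mathcal H_k$.

The atom $C_n[\mathsf{is}\ 0]{\uparrow}\equiv C_n[\mathsf{is}\ 1]$ is true, so it is an instance of a describing pair $(t,u)$. The leftmost path of $t$ ends in a variable with a value $C_i[\mathsf{is}\ 0]$. The leftmost path of $u$ ends in a variable with a value $C_j[\mathsf{is}\ 1]$. Every other variable occurrence has the value $\mathsf{nat}$. These two variables are therefore distinct, and each occurs only once in $(t,u)$.

Changing their values shows that $C_m[\mathsf{nat}]{\uparrow}\equiv C_{m'}[\mathsf{nat}]$ holds in $\mathcal H_k$ for all $m,m'\ge n$. Now set

$$A=A_2=C_n[\mathsf{nat}],\quad A_1=C_{n+1}[\mathsf{nat}],\quad B=B'=\mathsf{nat},\quad L=\mathsf{type}.$$

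Both shifting atoms of (I) hold in $\mathcal H_k$. The other atoms are true in $\mathcal L_{\Sigma_0}$, so they hold in $\mathcal H_k$ as well. ∎

### 4.2 Pattern Problems

A *pattern problem* $E$ is a finite set of equations $\forall\bar x.\,M=N$ between simply typed terms of the same base type, in long $\beta\eta$-normal form. The variables $\bar x$ count as bound, and the remaining free variables are metavariables. Each occurrence of a metavariable is applied to distinct bound variables, up to $\eta$. Constants and bound variables are *rigid*. A *unifier* makes the sides of each equation $\beta\eta$-equal, and it may introduce new metavariables.

A *finite model* $\mathcal M$ interprets all base types by one nonempty finite set, function types by full function spaces, and constants by arbitrary elements. We say that $E$ is *solvable in* $\mathcal M$ if some values of the metavariables satisfy all equations for all values of $\bar x$.

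**Theorem 2 (Finite Model Property of Patterns).** A pattern problem has a unifier if and only if it is solvable in every finite model.

*Proof.* A unifier gives a solution in every model. For the converse, call a problem *locally solvable* if it is solvable in every finite model. We transform a locally solvable problem $E$ by the rules of Huet (1975). We show that the rules preserve local solvability, never fail, and terminate.

*Step 1: the skeleton is unifiable.* For each type $\tau=\tau_1\to\dots\to\tau_r\to b$, take a first-order symbol $g_\tau$ of arity $r$. Define

$$sk(\lambda\bar y.\,F\,\bar z)=X_F,\qquad sk(\lambda\bar y.\,h\,M_1\cdots M_r)=g_\tau(sk\,M_1,\dots,sk\,M_r),$$

where $F$ is a metavariable and $h$ is rigid of type $\tau$.

Given a finite algebra for these symbols, use its carrier as the base set of a model. By recursion on types, define elements $e_\tau$ and maps $\downarrow$ into the base set:

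$$e_\tau(u_1,\dots,u_r)=g_\tau({\downarrow}u_1,\dots,{\downarrow}u_r),\qquad {\downarrow}u=u(e_{\tau_1},\dots,e_{\tau_r})\ \text{ for $u$ of type $\tau$}.$$

Interpret every constant and every variable in $\bar x$ of type $\tau$ by $e_\tau$. By induction, ${\downarrow}[\![M]\!]$ is the value of $sk(M)$ when $X_F={\downarrow}[\![F]\!]$. So $sk(E)$ is solvable in every finite algebra, and it is unifiable by Lemma 2.

Let $\mu(E)$ be the least total size of the terms assigned to the variables of $sk(E)$ by a ground unifier.

*Step 2: two rigid heads.* Suppose $E$ contains $\forall\bar x.\,h\,\bar M=h'\,\bar N$. If $h\ne h'$, interpret these heads by the constant functions $0$ and $1$ over the base set $\{0,1\}$. This contradicts local solvability, so $h=h'$. Replace the equation by the equations $M_j=N_j$, moving their leading abstractions into the quantifier prefix.

To see that the new problem is locally solvable, let $\mathcal M$ be a finite model with base set $B$. Let $\Lambda$ be the set of argument tuples for $h$ in $\mathcal M$, and fix $l_0\in\Lambda$. Let $\mathcal M'$ have base set $B\times\Lambda$. By recursion on types, define $\pi:\mathcal M'_\tau\to\mathcal M_\tau$ and $\iota:\mathcal M_\tau\to\mathcal M'_\tau$ on full argument tuples by

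$$(\pi u)(\bar d)=\text{the first component of }u(\iota\bar d),\qquad(\iota d)(\bar u)=(d(\pi\bar u),\,l).$$

Here $l=\pi\bar u$ if $\tau$ is the type of $h$, and $l=l_0$ otherwise. In $\mathcal M'$, interpret each constant by the $\iota$-image of its value in $\mathcal M$.

Let $V'$ solve $E$ in $\mathcal M'$, and put $V=\pi\circ V'$. For every pattern $M$ and every valuation $\rho$ of bound variables in $\mathcal M$, we claim that

$$\pi[\![M]\!]'_{V',\,\iota\rho}=[\![M]\!]_{V,\,\rho}.$$

The proof is by induction on $M$. By the definition of $\pi$, leading abstractions only extend $\rho$. For a body $F\,\bar z$, the claim is the definition of $\pi V'(F)$, because the arguments $\bar z$ have the values $\iota\rho(\bar z)$. For a body with a rigid head, it follows from the definition of $\iota$ and the induction hypothesis.

Thus $V$ solves $E$ in $\mathcal M$. Moreover, the second component of $[\![h\,\bar M]\!]'_{V',\iota\rho}$ is the tuple of values $[\![M_j]\!]_{V,\rho}$, and likewise for $\bar N$. So $V$ also solves the new equations.

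This step leaves $\mu$ unchanged and decreases the number of rigid heads in the skeleton.

*Step 3: one rigid head.* Suppose $E$ contains $\forall\bar x.\,F\,\bar z=h\,N_1\cdots N_r$, in either orientation, where $h$ has type $\tau$. If $h$ were a bound variable outside $\bar z$, we could change the value of the right side while keeping the left side fixed. So $h$ is a constant or belongs to $\bar z$. Apply the substitution

$$\theta:\quad F\mapsto\lambda\bar z.\,h\,(\lambda\bar y_1.\,H_1\,\bar z\,\bar y_1)\cdots(\lambda\bar y_r.\,H_r\,\bar z\,\bar y_r)$$

with fresh metavariables $H_j$. After normalisation, $E\theta$ is again a pattern problem.

Given a solution $V$ of $E$ in a finite model, fix arbitrary values for the variables of $\bar x$ outside $\bar z$. Let $V(H_j)$ send the values of $\bar z$ to the resulting value of $N_j$. The displayed equation of $E$ shows that $F\theta$ then has the value $V(F)$. So $E\theta$ is locally solvable.

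The skeleton of $E\theta$ arises from $sk(E)$ by replacing $X_F$ with $g_\tau(X_{H_1},\dots,X_{H_r})$. Every ground unifier of $sk(E)$ gives $X_F$ a value with head $g_\tau$. Assigning the arguments of that value to the $X_{H_j}$ shows that $\mu(E\theta)<\mu(E)$.

*Step 4: conclusion.* The two measures show that repeating Steps 2 and 3 terminates. In the final problem, both sides of every equation are headed by metavariables. It is unified by sending each metavariable with target type $b$ to $\lambda\bar z.\,Z_b$, using one fresh $Z_b$ for each base type. Composing the substitutions gives a unifier of $E$. ∎

Let $E$ be a pattern problem over the erasure of $\Sigma$. Its goal $G_E$ over $\mathcal L_\Sigma$ is obtained by flattening the following atoms:

- $eq_t(\lambda\bar x.M,\lambda\bar x.N,\tau,\cdot)$ for each equation, where $\tau$ is the type of $\lambda\bar x.M$;
- $eq_t(F,F,\tau_F,\cdot)$ for each metavariable $F$, saying that $F$ is closed and has its declared type.

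**Corollary 2 (Resolution Rejects Pattern Problems).** For every signature $\Sigma$, there is an implementation of $\mathcal L_\Sigma$ in which $G_E$ finitely fails for every pattern problem $E$ without a unifier.

*Proof.* The pairs $(E,\mathcal M)$ such that $E$ is unsolvable in the finite model $\mathcal M$ can be enumerated. By Theorems 1 and 2, it suffices to compute from such a pair a finite image in which $G_E$ is unsolvable.

Consider the goal before flattening. Let $\mathcal K$ be the set of its ground subexpressions. Let $S$ be the set of pairs $(\Delta,\tau)$ such that one of its subterms occurs in the simple context $\Delta$ with type $\tau$.

A *profile* consists of a *name* in $\mathcal K\cup\{*\}$ and, for some of the pairs $(\Delta,\tau)\in S$, a *value*, which is a function $\mathcal M_\Delta\to\mathcal M_\tau$. Each expression $e$ has a profile. Its name is $e$ if $e\in\mathcal K$, and $*$ otherwise. Its values are the denotations of $e$ at those pairs where $e$ is simply typed.

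Let the carrier of $\mathcal B$ consist of the profiles that satisfy these two conditions:

1. A profile named $e\in\mathcal K$ is the profile of $e$.
2. A value at $(\cdot,\tau)$ is repeated, as a constant function, at every $(\Delta,\tau)\in S$.

Let the relations of $\mathcal B$ contain all tuples that respect these three conditions:

3. If the arguments of a constructor $c$ are named $\bar e$, and $c(\bar e)\in\mathcal K$, then the result is named $c(\bar e)$.
4. If the parts of an application have values at $(\Delta,\sigma\to\tau)$ and $(\Delta,\sigma)$, the result has their pointwise application as its value at $(\Delta,\tau)$. If an abstraction has an annotation named by the simple type $\sigma$ and a body with a value at $((\Delta,\sigma),\tau)$, the result has the curried value at $(\Delta,\sigma\to\tau)$. Each requirement applies when the resulting pair lies in $S$.
5. If the last two arguments of $eq_t$ are named $\tau$ and $\cdot$, with $(\cdot,\tau)\in S$, then the first two have values at $(\cdot,\tau)$, and these values are equal.

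The structure $\mathcal B$ is finite and computable. Profiles of expressions and of true tuples satisfy all five conditions, so $\mathcal B$ is a finite image.

Suppose $G_E$ had a solution in $\mathcal B$. By condition 5, each metavariable would receive a value in $\mathcal M$. By conditions 1–4 and induction, each subterm would receive its denotation under these values. By condition 5, $E$ would then be solvable in $\mathcal M$, a contradiction. ∎

### 4.3 Beyond Patterns

We now prove the negative result, including a version for *normal* programs. Their clause bodies may contain negated atoms and disequations.

We use the semantics of Kunen (1987). Work over a Herbrand universe with infinitely many function symbols of every arity, and iterate the three-valued consequence operator from the everywhere undefined interpretation. A normal program *rejects* $G$ if at some finite stage all ground instances of $G$ are false. Kunen proved that this is equivalent to $\neg\exists G$ being a three-valued consequence of the program's completion. It therefore covers failure under every procedure that is sound for that semantics. A normal program is *safe* if it rejects no solvable goal.

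We write $G(X,Y)$ for a goal with two distinguished variables. Its other variables are renamed apart in each copy.

**Lemma 3 (Order Obstruction).** Let $\mathcal D$ be effective, and suppose that $O_n=\bigwedge_{1\le i<j\le n}G(X_i,X_j)$ is solvable for every $n\ge 2$.

(a) $G(X,X)$ does not finitely fail in any safe program.

(b) No safe normal program rejects $G(X,Y)\wedge G(Y,X)$.

*Proof.* (a) Let $\mathcal B$ be a finite image, and take $n$ larger than its size. The goal $O_n$ has a solution in $\mathcal B$, which gives the same value to some $X_i$ and $X_j$ with $i<j$. So $G(X,X)$ is solvable in $\mathcal B$. Apply Corollary 1.

(b) Fix a safe normal program and a stage $k$. Let $\varphi(X,Y)$ say that, for some values of the other variables, no atom of $G(X,Y)$ is false at stage $k$. By induction on stages, the true and the false tuples of each predicate are first-order definable in the term algebra. Hence so is $\varphi$. We must find terms $b,b'$ satisfying both $\varphi(b,b')$ and $\varphi(b',b)$.

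Over an infinite signature, every formula about the term algebra is equivalent to a Boolean combination of existentially quantified systems of equations (Kunen 1987; Maher 1988). Putting these systems in solved form shows that $\varphi$ is a Boolean combination of finitely many *tests* of two kinds, where $Z,Z'\in\{X,Y\}$:

- the subterm $Z|_u$ at position $u$ exists and has head $f$;
- the subterms $Z|_u$ and $Z'|_v$ exist and are equal.

Close this set of tests under exchanging $X$ and $Y$.

By safety, $O_n$ is not rejected. So there are arbitrarily long sequences of terms with $\varphi(b_i,b_j)$ whenever $i<j$. By Ramsey's theorem, there is such a sequence $b_1,\dots,b_4$ in which each test has the same truth value on all increasing pairs.

Every test true at $(b_2,b_3)$ is then true at $(b_3,b_2)$. For a test about $X$ alone, use the pair $(b_3,b_4)$. For a test about $Y$ alone, use $(b_1,b_2)$. For the test $X|_u=Y|_v$, we have

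$$b_3|_u=b_4|_v=b_1|_u=b_2|_v.$$

Closure under exchange gives the converse implication. So the two pairs satisfy the same tests, and $\varphi$ holds of both. ∎

**Theorem 3 (Resolution Cannot Perform the Rigid Occurs Check).** Let $N(F,H)$ be the refinement problem $\mathsf{lt}\ ?_F\ ?_K\ (\mathsf{it}\ ?_H)$ in the empty context. Let $G(F,H)$ be any goal over $\mathcal L_{\Sigma_0}$ such that every solution of $N(F,H)$ extends to a solution of $G(F,H)$.

(a) The problem $N(F,F)$, which is (II), has no solution. But $G(F,F)$ does not finitely fail in any safe program.

(b) The problems $N(F,H)$ and $N(H,F)$, with separate copies of $?_K$, have no common solution. But no safe normal program rejects $G(F,H)\wedge G(H,F)$.

*Proof.* The solutions of $N(F,H)$ are the closed terms $F,K,H$ of type $\mathsf{nat}\to\mathsf{nat}$ with $H\,x=_{\beta\eta}\mathsf{s}\,(F\,(K\,x))$.

Let $|F|$ be the size of the long normal form of $F\,x$, ignoring annotations. Substituting a normal term of base type for $x$ creates no redex and does not decrease size. So every solution has $|H|>|F|$. This proves both claims of unsolvability.

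Put $F_i=\lambda x.\,\mathsf{s}^i x$. For $i<j$, the terms $F=F_i$, $K=F_{j-i-1}$ and $H=F_j$ solve $N(F,H)$. Hence the assignment $X_i=F_i$ extends to a solution of $O_n$, and Lemma 3 applies. ∎

A translation that turns each metavariable into a logic variable, regardless of where else it occurs, gives (II) a goal of the form $G(F,F)$. So Theorem 3 covers every such translation that loses no solutions.

## 5 Resolution with Loop Detection

Consider the usual clauses $less(0,s(Y))$ and $less(s(X),s(Y))\leftarrow less(X,Y)$. By Example 1, the goal $less(X,Y)\wedge less(Y,X)$ does not finitely fail. However, its only surviving branch returns to a renaming of the same goal after one round. We now show that, with suitable clauses, any effectively recognisable failure of a connected goal can be made to appear as such a repetition.

**Definition 5 (Cyclic Failure).** Take the SLD-tree of $G$ under the queue rule. Cut each branch at the first goal that is a variant, as a list of atoms, of one of its ancestors. We say that $G$ *fails cyclically* if the remaining tree is finite and contains no success.

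This is the variant-of-goal check studied by Bol, Apt and Klop (1991). It may discard answers, but it never cuts a shortest successful branch, since a repetition would allow that branch to be shortened. So in an implementation, only unsolvable goals fail cyclically.

Finite automata will take the place of finite images. A relation on words is *synchronous regular* if its tuples consist of words of equal length and a finite automaton recognises it by reading them in parallel.

**Lemma 4 (Separation by Automata).** From a connected goal $U$ one can compute a structure $\mathcal W_U$ on the words over a fixed alphabet, with synchronous regular relations, such that:

(a) $U$ is unsolvable in $\mathcal W_U$;

(b) if $U$ is unsolvable in $\mathcal D$, then every nonempty finite substructure of $\mathcal D$ has a homomorphism to $\mathcal W_U$ whose values all have the same length.

*Proof.* Let $U$ have the variables $X_1,\dots,X_k$. A *$U$-tree* is a finite ordered tree whose leaves all have depth $k$ and are labelled by atoms of $U$. A *marking* is a set of non-root nodes that contains at least one child of every inner node.

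Write a marked tree as a bracketed word, with leaf labels in unary and a different opening bracket for marked nodes. Two markings of the same tree then give words that differ only in their opening brackets.

For a relation symbol $R$ of arity $r$, let $R^{\mathcal W_U}$ consist of the tuples $(m_1,\dots,m_r)$ of markings of one $U$-tree that satisfy the following condition:

> For each leaf labelled by an $R$-atom $R(X_{i_1},\dots,X_{i_r})$, there is a $j$ such that the node at depth $i_j$ on the path to that leaf is not in $m_j$.

A finite automaton, computable from $U$, recognises this relation. It checks that the words describe the same tree of depth $k$. For each word and each node on the current path, it remembers whether the node is marked and whether a marked child has been seen. It tests the condition at each leaf.

(a) Suppose $U$ has a solution in $\mathcal W_U$. Since $U$ is connected, all its variables receive markings of the same tree. Walk down from the root, choosing at step $i$ a child that lies in the marking of $X_i$. The leaf reached is labelled by an atom of $U$, and that atom violates the condition at this leaf.

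(b) Let $S\subseteq D$ be finite and nonempty. Take the tree of all sequences over $S$ of length at most $k$. Label the leaf $(a_1,\dots,a_k)$ by an atom of $U$ that is false under $X_i\mapsto a_i$. One exists because $U$ is unsolvable. Map $a\in S$ to the marking that consists of all sequences ending in $a$.

Let $R(b_1,\dots,b_r)$ hold in $\mathcal D$, with all $b_j\in S$. Suppose the condition failed for their markings at a leaf $(a_1,\dots,a_k)$ labelled $R(X_{i_1},\dots,X_{i_r})$. Then $a_{i_j}=b_j$ for all $j$, so the label would be true under $X_i\mapsto a_i$. This contradicts the choice of the label. ∎

**Theorem 4 (Universality of Loop Detection).** Let $\mathcal D$ be an effective domain and $\mathcal U$ a set of connected goals. There is an implementation of $\mathcal D$ in which every goal of $\mathcal U$ fails cyclically if and only if $\mathcal U$ is contained in an r.e. set of unsolvable goals. The implementation can be chosen with at most one atom in each clause body.

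*Proof.* The goals that fail cyclically in an implementation form an r.e. set of unsolvable goals. This proves necessity.

For sufficiency, let $U_0,U_1,\dots$ be a computable sequence of connected unsolvable goals that includes $\mathcal U$. If $\mathcal U$ is empty, use the construction below with automata that accept all tuples of empty words.

*The machines.* For each relation $R$ of arity $r$, we construct a deterministic counter machine that reads $r$ words in parallel. It works in phases $n=0,1,\dots$. At the start of phase $n$ it reads either $\mathsf{go}$ or $\mathsf{stop}$.

- After $\mathsf{go}$, it simulates a deterministic automaton for $R^{\mathcal W_{U_n}}$. When that automaton is in an accepting state, the machine can read the separator $\#$ and begin phase $n+1$.
- After $\mathsf{stop}$, it reads $n$ bits from each word and regards them as binary numerals. It accepts if the resulting tuple lies in $R^{(n)}$.

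The *control letters* $\mathsf{go}$, $\mathsf{stop}$ and $\#$ can only be read from all $r$ words at once.

Between two reads the machine performs a terminating computation and clears its scratch counters. Its configuration at a read depends only on the phase, the part of the phase, and the automaton state or the bits read since $\mathsf{stop}$. So only finitely many configurations are reachable before the $\#$ that ends phase $n$.

*The clauses.* Take a predicate $q$ for each control state, with the counters as unary numerals. Let $\square$ be a new blank letter. Write $[\bar a|\bar X]$ for the $r$ arguments $[a_1|X_1],\dots,[a_r|X_r]$. The clauses have the forms

$$
\begin{aligned}
&\text{start:} & R(\bar X)&\leftarrow q_0(\bar 0,\bar X)\\
&\text{compute:} & q(\bar t,[\bar\square|\bar X])&\leftarrow q'(\bar t',\bar X)\\
&\text{read:} & q(\bar C,[\bar a|\bar X])&\leftarrow q'(\bar C,\bar X)\\
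&\text{wait:} & q(\bar C,[\bar\square|\bar X])&\leftarrow q(\bar C,\bar X)\\
&\text{accept:} & q_{\mathrm{acc}}(\bar C,[\,],\dots,[\,])&\leftarrow
\end{aligned}
$$

The terms $\bar t,\bar t'$ express an increment, a decrement or a zero test in the usual way. Every state has a waiting clause.

*The program implements $\mathcal D$.* A successful derivation binds each variable to a ground list of letters. Decode it by deleting blanks and reading the numeral after $\mathsf{stop}$. By the acceptance test, decoded answers are solutions.

Conversely, take a solution with set of values $S$. Choose $n$ so that all values have at most $n$ bits and all tuples used lie in the corresponding $R^{(n)}$. Lemma 4(b) gives homomorphisms $w_i$ from the substructure on $S$ to $\mathcal W_{U_i}$. Represent $a\in S$ by

$$\mathsf{go}\ w_0(a)\ \#\ \cdots\ \mathsf{go}\ w_{n-1}(a)\ \#\ \mathsf{stop}\ \mathrm{bin}_n(a).$$

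These words have the same length, with control letters in the same positions. Insert the same sufficiently large number of blanks before every letter and at the end. Each atom then has time for its computations and can wait through the remaining blanks. This gives an answer that decodes to the solution.

*Each $U_n$ fails cyclically.* Each computing, reading or waiting step removes exactly one list cell from every argument. All occurrences of a variable receive the same tail, and distinct variables receive distinct tails. By connectedness, either all atoms accept in a completed round or none does. They cannot all accept, because $U_n$ is unsolvable.

So after each round the goal is a renamed copy of $U_n$ in which each relation symbol is replaced by a ground machine configuration.

Connectedness also shows that, in a completed round, all atoms consume a blank if one does, and all consume a given control letter if one does. Thus they pass through the phases together. They can never all read the $\#$ that ends phase $n$. The words read during that phase would then solve $U_n$ in $\mathcal W_{U_n}$, contrary to Lemma 4(a).

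Hence, up to renaming, only finitely many goals occur at the ends of rounds. Every branch fails or is cut within a bounded number of rounds. Since the tree is finitely branching, the cut tree is finite, and it contains no success. ∎

Connectedness is a mild restriction. Any goal can be made connected by adding to the domain a binary predicate that holds of all pairs.

**Example 2 (Recovering an Existing Solver).** Take any algorithm that soundly reports some goals over $\mathcal L_\Sigma$ to be unsolvable. The connected goals that it reports form an r.e. set. By Theorem 4, one implementation of $\mathcal L_\Sigma$ fails cyclically on all of them. For $\Sigma_0$, this set can include the flattening of $term(N(F,F),A,\cdot)$, which by Theorem 3 finitely fails in no safe program.

## 6 Related and Future Work

The setting of this paper comes from Farka et al. (2018). Their results concern the construction of goals and the soundness of answers. We use their predicates and the shape of their goals, but do not depend on their particular clauses. Dowek, Hardin and Kirchner (2000) reduce higher-order unification to first-order unification modulo a theory of explicit substitutions, which still needs a solver for that theory. Complete search for dependent inhabitation and unification has been implemented by Norman and Avigad (2026). Such a search need not terminate when there is no solution.

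The fixpoint description of finite failure is classical (Apt and van Emden 1982; Lassez and Maher 1984). Bruynooghe et al. (1999) and Kostyukov, Mordvinov and Fedyukovich (2021) use finite models to prove that queries to a given program have no answer. The latter also observe that finite models cannot separate disequality on an infinite datatype from the diagonal, which is the pigeonhole argument of Lemma 3(a). Finite homomorphic images are also familiar from promise constraint satisfaction (Barto et al. 2021). To our knowledge, it has not been shown before that they give the exact limit of finite failure over all programs and representations.

In relational programming, Kiselyov et al. (2008) give arithmetic predicates that terminate when their arguments share no variables. Example 1 shows that such a guarantee cannot extend to all conjunctions, even for the order relation alone. Rozplokhas and Boulytchev (2018) improve the termination of failing searches by reordering conjunctions dynamically. Our negative results apply to every selection rule. The Ramsey argument in Lemma 3(b) is the usual one for the stability of term algebras, a known fact of model theory (Belegradek 1988).

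The decidability of pattern unification is due to Miller (1991). For problems without metavariables, Theorem 2 says that finite models separate distinct $\beta\eta$-classes, which is contained in the finite completeness theorem of Statman (1982). Our proof adds unknowns that range over all elements of the models, whether definable or not.

The loop check of Section 5 is taken from Bol et al. (1991). Fu et al. (2016) use cycles in proof-relevant resolution to construct coinductive evidence, whereas we use them to establish inductive failure. Infinite structures that are universal among those omitting a connected finite structure were constructed by Cherlin, Shelah and Shi (1999). Lemma 4 needs universality only for finite structures and homomorphisms, and achieves it with an automatic structure in the sense of Khoussainov and Nerode (1995).

Three questions remain open here. The first is whether Corollary 2 can be achieved with a practical representation and small failed trees. The second is to find an exact analogue of Theorem 1 for normal programs, for which we have proved only an obstruction. The third is to determine the power of loop detection when the direct representation must be kept.

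## 7 Conclusion

When unknowns are logic variables, a correct Horn program can finitely refute a goal exactly when some finite image of the domain refutes it. For dependent types, this includes every failure of pattern unification, provided that the representation of terms may be changed. It excludes the rigid occurs check beyond patterns and cycles of universe levels, and negation does not remove these limits. Detecting repeated goals does remove them: with that one addition, suitable Horn clauses can reject every connected goal that any given sound solver rejects.
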